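# THE ELLIPSOID METHOD GENERATES EXACT DUAL VARIABLES IN TIME NEARLY LINEAR IN THE PRECISION

Claude

*Autonomous unpublished manuscript*

For an explicit system of linear inequalities with integer data and bounds on the variables, we give a rounded version of the Burrell–Todd ellipsoid method whose ellipsoids still have exact proofs of containment and exact dual variables. Its total number of bit operations is polynomial in the dimensions and nearly linear, rather than quadratic, in the length of the coefficients and the number of bits of accuracy. The same device, applied to path following, solves any linear program with $m$ inequalities, $n\le m$ variables and $b$-bit integer coefficients exactly in $\tilde O(m^{\omega+3/2}b)$ bit operations, where $\omega$ is an exponent for matrix multiplication.

**1. Introduction.** Khachiyan [9] proved that the ellipsoid method decides in polynomial time whether

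$$X=\{x\in R^n: A^Tx\le u\} \tag{1}$$

is empty. Here $A$ is $n\times m$, and the entries of $A$ and $u$ are integers less than $2^b$ in absolute value. Burrell and Todd [1] showed that, when (1) includes bounds on the variables, the method can justify its own conclusions. Their ellipsoids have the form

$$E(D,l)=\{x:(A^Tx-l)^TD(A^Tx-u)\le0\}, \tag{2}$$

with $D$ nonnegative and diagonal. Such a set contains $X$ whenever there is a matrix of dual variables with

$$A\Lambda=-A,\qquad \Lambda\ge0,\qquad -\Lambda^Tu\ge l. \tag{3}$$

Their Theorem 3.2 derives new dual variables from the current ellipsoid, so that (3) can be maintained as the ellipsoids shrink.

That analysis assumes exact real arithmetic, and two difficulties appear when we count bits. First, rounding destroys the equations in (3). It is suggested in [1] that the representation could be used to restart after rounding errors, but no procedure is analyzed. Second, rigorous versions of the ellipsoid method [7], [9] pay for accuracy twice. To resolve a distance of $2^{-K}$, they need a number of iterations proportional to $K$, each on numbers of length at least proportional to $K$. An exact answer requires $K$ of order $nb$, so the running time is at least quadratic in $b$.

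We remove both difficulties. For explicit systems that include bounds, we generate ellipsoids (2), and finish with an exact solution of (3), in

$$\tilde O\big((m+n^2)\,m^\omega\,(K+b)\big)$$

bit operations (Theorem 5.1). The average cost of an iteration thus depends only polylogarithmically on $K$ and $b$. Combined with path following, the same technique solves a general linear program and its dual exactly in $\tilde O(m^{\omega+3/2}b)$ bit operations (Theorem 6.1). Both algorithms are deterministic.

Later work on the representation (2) includes the infeasibility guarantees of Lamperski, Freund and Todd [10], the improved bounds of Todd [17], and the exact dual solutions of Dadush, Végh and Zambelli [3]. These papers work with real arithmetic, as do the fast cutting plane methods of [8] and [13]. As far as we know, every earlier bit bound for general linear programming that is polynomial in the dimensions is at least quadratic in $b$. For $m=O(n)$, Vaidya's method [18] takes $\tilde O(n^5b^2)$ bit operations. The bound of Ghadiri, Peng and Vempala [5] gives at best $\tilde O(n^{\omega+2}b^2)$ for an exact solution in the worst case. Theorem 6.1 improves the latter by a factor of $b\sqrt n$.

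Our main observation is that $r$ consecutive changes of the bounds consume only $O(r)$ bits of a certain projection matrix. The principle of working with leading bits comes from the greatest common divisor algorithms of Lehmer [11] and Schönhage [15], and was carried over to lattice reduction in [12]. Iterative refinement [6] also solves linear programs through low-precision subproblems. Halving a bound and rescaling the corresponding coordinate is a feature of Chubanov's method [2].

In §2 we express the ellipsoid through the projection matrix. §3 shows how to generate dual variables without accumulating error, and §4 treats the updates of the ellipsoid and the projection. The algorithm is assembled in §5, and §6 discusses linear programming. The Appendix justifies our estimate for matrix inversion.

We write $a_i$ for the $i$th column of $A$, $e_i$ for a unit vector and $e$ for a vector of ones. Unmarked norms are Euclidean or spectral. The symbol $\tilde O$ hides powers of the logarithms of the parameters. We fix $\omega\in(2,3]$ such that $N\times N$ matrices of $p$-bit integers can be multiplied in $\tilde O(N^\omega p)$ bit operations; $\omega=3$ is allowed.

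**2. Ellipsoids in scaled slack variables.** Until §6 we assume, as in [1], that $A=[I,-I,\tilde A]$ and that no column is zero. We write $l=u-w$, where every $w_i$ is an integer power of two. Put $W=\operatorname{diag}(1,w_1,\dots,w_m)$ and

$$\sigma(x)=W^{-1}(1,\;u-A^Tx),$$

with components numbered from $0$ to $m$. Let $S$ be the span of these vectors and $S_0=\{\sigma\in S:\sigma_0=0\}$. Let $P$ and $Q$ be the orthogonal projections onto $S$ and $S_0$. All these objects depend on $w$.

Let $D=\operatorname{diag}(d_i)$ be positive. Set $\delta_i=d_iw_i^2$, $\Delta=\operatorname{diag}(0,\delta_1,\dots,\delta_m)$ and $H=ADA^T$. Then $E(D,l)=\{x:q(\sigma(x))\le0\}$, where

$$q(\sigma)=\sum_{i=1}^m\delta_i\sigma_i(\sigma_i-1),\qquad q(\sigma(x))=(x-y)^TH(x-y)-\Psi. \tag{4}$$

The second equation defines the center $y$ and the number $\Psi$.

The shortest vector of the form $\sigma(x)$ is $\sigma^\circ=Pe_0/P_{00}$. Minimizing $q$ over $\sigma^\circ+S_0$ gives $\bar\sigma=\sigma(y)$ through

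$$Q=P-P_{00}\,\sigma^\circ\sigma^{\circ T},\qquad C=Q(Q\Delta Q+I-Q)^{-1}Q,\qquad \bar\sigma=\sigma^\circ-C\Delta(\sigma^\circ-e/2). \tag{5}$$

The matrix $C$ is symmetric, has range $S_0$, and satisfies $C\Delta v=v$ for $v\in S_0$. We write $\gamma_j=C_{jj}=a_j^TH^{-1}a_j/w_j^2$. Since $\gamma_j=(Ce_j)^T\Delta Ce_j\ge\delta_j\gamma_j^2$, we have

$$\delta_j\gamma_j\le1. \tag{6}$$

Notice that the data enter (5) only through $P$.

We call $\lambda\in R^{m+1}$ a *certificate for $j$* if

$$\lambda\ge0\quad\text{and}\quad \sigma_0-\sigma_j=\lambda^T\sigma\ \text{ for all }\sigma\in S. \tag{7}$$

Given such a vector, let $\Lambda_j$ have components $w_j\lambda_i/w_i$, $1\le i\le m$. Substituting $\sigma(x)$ in (7) yields

$$A\Lambda_j=-a_j,\qquad u_j+u^T\Lambda_j=w_j(1-\lambda_0). \tag{8}$$

Thus certificates $\lambda^1,\dots,\lambda^m$ for all the indices give a solution of (3). If some $\lambda^j_0>1$, then $\mu=e_j+\Lambda_j$ is a *Farkas vector*: $\mu\ge0$, $A\mu=0$ and $u^T\mu<0$.

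To start, let $b'=2b+2+\lceil\log_2(n+1)\rceil$. Take $w_i=2^{b+2}$ for the $2n$ bounds and $w_i=2^{b'}$ for the other inequalities. Let $\Lambda_j$ express $-a_j$ by putting weight $|a_{rj}|$ on the appropriate bound for each $x_r$. Then $|u_j+u^T\Lambda_j|\le w_j/2$. The resulting certificates have $1/2\le\lambda^j_0\le3/2$, and their other components are at most one. Let every $\delta_i$ be the power of two in $(1/(2m),1/m]$. Since $t(t-1)\ge-1/4$ for all $t$, we have initially

$$\Psi\le1/4,\qquad H\succeq m^{-1}4^{-b-2}I. \tag{9}$$

**3. Generating lower bounds from rounded data.** Suppose that $\lambda^1,\dots,\lambda^m$ are certificates. For $g\in R^{m+1}$, let $g_+$ and $g_-$ be the positive and negative parts of $(0,g_1,\dots,g_m)$. Put $\beta(g)=g_0+e^Tg_+$, which is the maximum of $g^T\sigma$ over $\{1\}\times[0,1]^m$. We say that $g$ *halves $j$* if $g^T\sigma=\sigma_j$ on $S$ and $\beta(g)\le3/8$.

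For such a $g$ we form, following equation (20) of [1],

$$\lambda=(1-2\beta(g))e_0+2g_-+2\sum_{i=1}^m(g_+)_i\lambda^i. \tag{10}$$

On $S$ we have $\beta(g)\sigma_0-\sigma_j=\sum_i(g_+)_i(\sigma_0-\sigma_i)+g_-^T\sigma$, and hence $\sigma_0-2\sigma_j=\lambda^T\sigma$. Also $\lambda\ge0$ and $\lambda_0\ge1/4$. We may therefore replace $\lambda^j$ by $\lambda$, and then halve $w_j$ and the $j$th component of every $\lambda^i$. The results are certificates for the new $w$.

There are three sources of suitable vectors $g$. The third is a variant of Theorem 3.2 of [1] that avoids square roots and division by $\gamma_j$.

**PROPOSITION 3.1.** *In each of the following cases $g$ halves $j$.*

(a) *$t=\lambda^i_j\ge7$ for some $i,j\ge1$, and $g=e_j+(e_0-e_i-\lambda^i)/t$. Here $g_+=0$.*

(b) *$P_{00}\le1/(4(m+1))$ and $g=e_j+4(Pe_0-e_0)$. Here $\beta(g)\le-1$.*

(c) *$\Psi\le1$, $\bar\sigma_j\le1/20$, $\gamma_j\le1/10$, and, with $z=\bar\sigma+4Ce_j$,*

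$$g_i=\tfrac14\delta_i\left(z_i-\tfrac12\right)\quad(i\ge1),\qquad g_0=z_j-\sum_{i\ge1}g_iz_i.$$

**PROOF.** In (a) and (b), $g-e_j$ is orthogonal to $S$. In (a), $g_r\le0$ for all $r\ge1$, and $g_0\le1/7$. In (b), $\|Pe_0\|_1\le((m+1)P_{00})^{1/2}\le1/2$, so $\beta(g)\le1+2-4$.

In (c), $g^Tz=z_j$ by the choice of $g_0$. For $v\in S_0$, optimality of $\bar\sigma$ gives $(\bar\sigma-e/2)^T\Delta v=0$, so $g^Tv=e_j^TC\Delta v=v_j$. Thus $g^T\sigma=\sigma_j$ on $S$.

Next, $\partial q(z)/\partial\sigma_i=8g_i$ for $i\ge1$, and $q(z)=16\gamma_j-\Psi$. For $\sigma\in\{1\}\times[0,1]^m$ we have $q(\sigma)\le0$, and convexity gives

$$g^T\sigma=z_j+\tfrac18\nabla q(z)^T(\sigma-z)\le z_j-\tfrac18q(z)=\bar\sigma_j+2\gamma_j+\tfrac18\Psi\le\tfrac38.\qquad\blacksquare$$

We can store only approximations to the certificates, and repeated use of (10) could magnify their errors exponentially. Projection restores the equations in (7), but may create negative components. To prevent this we use

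$$\pi=\sum_{i=1}^m(e_i+\lambda^i-e_0).$$

This vector is orthogonal to $S$, and $\pi_r\ge1$ for all $r\ge1$.

**PROPOSITION 3.2.** *Suppose all components of the certificates are at most $\Gamma\ge1$, and $\lambda^j_0\ge1/8$. Let $\eta=1/(16(m+1)\Gamma)$. If $\|\nu-(\lambda^j+\eta\pi)\|\le\eta$, then*

$$\hat\nu=\nu-P(\nu-e_0+e_j) \tag{11}$$

*is a certificate for $j$, and $\|\hat\nu-\lambda^j\|_\infty\le1/8$.*

**PROOF.** The vector $\hat\nu$ is the projection of $\nu$ onto $e_0-e_j+S^\perp$. This affine space contains $\lambda^j+\eta\pi$, so $\hat\nu$ also lies within $\eta$ of that point. Hence $\hat\nu_r\ge0$ for $r\ge1$. Since $\|\pi\|_\infty\le(m+1)\Gamma$, each component of $\hat\nu$ differs from that of $\lambda^j$ by at most $1/16+\eta\le1/8$. In particular $\hat\nu_0\ge0$. ■

The new certificate is *defined* by the computed vector $\nu$. We can therefore approximate it as well as our knowledge of $P$ permits, whatever errors went into $\nu$.

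**4. Updating the ellipsoid.** Fix an integer $K\ge1$. We shall stop when some $w_j$ reaches $2^{-K}$, so there are at most

$$Z=m(K+b')$$

halvings. Let $\tau=1/(32n)$, and let $\alpha$ be the largest power of two not exceeding $\tau^2/Z$. We keep each $\delta_i$ a positive multiple of $\alpha$, and maintain

$$\delta_i\le17,\qquad \Psi\le\psi:=\tfrac12+\tfrac14\alpha\cdot(\text{number of halvings so far}). \tag{12}$$

In particular $\Psi\le1$. Rounding one $\delta_i$ up to a multiple of $\alpha$ increases $\Psi$ by at most $\alpha/4$, and does not decrease $\det H$.

4.1. *Halving a bound.* When $w_j$ is halved, we halve $\delta_j$ and round it up. Before rounding, and in the old coordinates, the $j$th term of $q$ becomes $\delta_j\sigma_j(2\sigma_j-1)$. This exceeds the old term by $\delta_j\sigma_j^2$. Hence (12) is preserved, and $\det H$ does not decrease.

4.2. *Making a cut.* Suppose $\bar\sigma_j\le\tau/16$ and $\gamma_j\ge1/16$. Choose $\theta$ with $t=\theta\gamma_j\in[0.9\tau,\tau]$. We add $\theta$ to $\delta_j$, divide all the $\delta_i$ by $1+12\tau^2$, and round them up.

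**PROPOSITION 4.1.** *A cut preserves (12) and increases $\ln\det H$ by at least $1/(64n)$.*

**PROOF.** By (6), $\delta_j+\theta\le17$. No other $\delta_i$ increases.

Put $\zeta=(\sigma_j-\bar\sigma_j)\gamma_j^{-1/2}$, and let $\zeta_0$ and $\zeta_1$ be its values at $\sigma_j=0$ and $\sigma_j=1$. By (4) and the Cauchy–Schwarz inequality, $q\ge\zeta^2-\Psi$ on $\sigma^\circ+S_0$. After $\theta$ is added, $q+\Psi$ is therefore at least

$$\min_\zeta\{\zeta^2+t(\zeta-\zeta_0)(\zeta-\zeta_1)\}=\frac{t\zeta_0\zeta_1-t^2(\zeta_1-\zeta_0)^2/4}{1+t}.$$

Now $\zeta_0\zeta_1=\bar\sigma_j(\bar\sigma_j-1)/\gamma_j\ge-\tau$ and $(\zeta_1-\zeta_0)^2\le16$. The minimum is thus at least $-5\tau^2$. Since $m\alpha\le\tau^2$ and $\psi\ge1/2$, the final value of $\Psi$ is at most

$$\frac{\psi+5\tau^2}{1+12\tau^2}+\frac{\tau^2}4\le\psi.$$

Finally, $\ln\det H$ increases by at least $\ln(1+t)-12n\tau^2\ge0.9\tau-\tau^2/2-3\tau/8\ge\tau/2$. ■

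4.3. *Updating the projection.* A cut leaves $P$ unchanged, but a halving does not. Recomputing $P$ from the data each time would cost too much. Updating a single short approximation would lose a few bits at every step. We therefore keep approximations of several lengths.

In this subsection $S$ is any subspace of $R^N$, and $P$ is its orthogonal projection. For a positive diagonal $T$ and symmetric $Y$, define

$$G(Y)=YT^2Y+(I-Y)^2,\qquad F_T(Y)=TY\,G(Y)^{-1}YT.$$

If the columns of $U$ are an orthonormal basis of $S$, then $F_T(P)=TU(U^TT^2U)^{-1}U^TT$. This is the orthogonal projection onto $TS$.

**PROPOSITION 4.2.** *Suppose $2^{-r}\le T_{ii}\le2^r$ for all $i$. If $Y$ is symmetric and $\|Y-P\|\le\epsilon\le2^{-4r-4}$, then the eigenvalues of $G(Y)$ lie in $[4^{-r}/2,\,2\cdot4^r]$, and*

$$\|F_T(Y)-F_T(P)\|\le2^{8r+5}\epsilon.$$

**PROOF.** The eigenvalues of $G(P)$ lie in $[4^{-r},4^r]$, and $\|G(Y)-G(P)\|\le6\cdot4^r\epsilon\le4^{-r}/2$. This proves the first claim, and shows that the two inverses differ by at most $12\cdot4^{3r}\epsilon$. Now

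$$\begin{aligned}YG(Y)^{-1}Y-PG(P)^{-1}P={}&(Y-P)G(Y)^{-1}Y+PG(Y)^{-1}(Y-P)\\&+P\big(G(Y)^{-1}-G(P)^{-1}\big)P.\end{aligned}$$

The right side has norm at most $18\cdot4^{3r}\epsilon$. The two factors $T$ contribute at most $4^r$. ■

This estimate does not depend on $S$, and so is unaffected by the conditioning of the data.

Now let $V$ be an integer matrix with $N$ rows, independent columns and $B$-bit entries. Let $T_0=I,T_1,\dots,T_k$ be diagonal matrices in which each entry is halved, doubled or unchanged from one step to the next. The bound $k$ is known in advance, but each $T_t$ may depend on earlier output. Let $P_t$ project onto the range of $T_tV$. We wish to report each $P_t$ to within $2^{-p}$, where $p\ge1$.

Choose the least $h$ with $2^h>k$. At time $t$, level $i\in\{0,\dots,h\}$ holds the exponents of $T_{t_i}$ and a symmetric matrix $Y_i$, where

$$t_i=2^i\lfloor t/2^i\rfloor,\qquad \|Y_i-P_{t_i}\|\le2^{-p_i},\qquad p_i=p+14\cdot2^i. \tag{13}$$

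The entries of $Y_i$ have $O(p_i+\log N)$ bits, and $Y_0$ is the reported matrix.

At time zero we fill all levels from $V(V^TV)^{-1}V^T$. The eigenvalues of $V^TV$ lie between $2^{-\tilde O(NB)}$ and $2^{\tilde O(B)}$, because its determinant is a positive integer. By the Appendix, the cost is $\tilde O(N^\omega(p+k+NB))$.

At time $t\ge1$ we renew the levels $i$ for which $2^i$ divides $t$, in decreasing order. With $T=T_{t_i}T_{t_{i+1}}^{-1}$, we let $Y_i$ be a symmetric approximation to $F_T(Y_{i+1})$ with error at most $2^{-p_i-1}$. Since $0\le t_i-t_{i+1}\le2^i$, Proposition 4.2 applies with $r=2^i$. Since $p_{i+1}-p_i\ge8r+6$, (13) is preserved.

By the Appendix, a renewal of level $i$ costs $\tilde O(N^\omega(p+2^i))$. There are at most $k/2^i$ such renewals. Summing over the levels, we obtain

**THEOREM 4.3.** *The matrices $P_0,\dots,P_k$ can be reported in turn, each to within $2^{-p}$, in a total of $\tilde O(N^\omega(kp+NB))$ bit operations.* ■

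**5. The algorithm.** We store the exponents of the $w_i$, the numbers $\delta_i$, and approximations $\tilde\lambda^i$ to the certificates. Theorem 4.3 supplies $P$ to within $2^{-p}$. All tests below are applied to computed values. The parameters $\Gamma$, $\epsilon$ and $p$ are chosen afterwards, and $\eta$ is as in Proposition 3.2.

**Initialization.** Take $w$, $\delta$ and the certificates from §2, and round the certificates to within $\epsilon$.

**Iteration.** Carry out the first of the following steps that applies.

1. If some $\tilde\lambda^j_0>2$, or some $w_j\le2^{-K}$, stop.
2. If the largest component $\tilde\lambda^i_j$ of all the stored vectors exceeds $8$, halve $j$ using Proposition 3.1(a).
3. If $P_{00}<1/(6(m+1))$, halve $j=1$ using Proposition 3.1(b).
4. Compute $C$ and $\bar\sigma$ from (5). If $\bar\sigma_i\ge\tau/32$ for all $i\ge1$, stop. Otherwise choose $j$ with $\bar\sigma_j<\tau/32$. If $\gamma_j\le1/12$, halve $j$ using Proposition 3.1(c). If not, make a cut with $\theta=0.95\tau/\gamma_j$.

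**Halving $j$.** Replace $\tilde\lambda^j$ by the computed value of (10). Halve $w_j$ and the $j$th component of every $\tilde\lambda^i$, and update $\delta_j$ and $P$ as in §4. From the new stored vectors compute an approximation $\nu$ to $\lambda^j+\eta\pi$. Finally, let $\tilde\lambda^j$ be (11), evaluated to within $\epsilon$.

We claim that $p=O(\log Z)$ suffices to maintain (12) and the following property.

(∗) *There are exact certificates $\lambda^i$ with $\lambda^i_0\ge1/8$, $\|\lambda^i\|_\infty\le\Gamma$ and $\|\tilde\lambda^i-\lambda^i\|_\infty\le\epsilon$.*

Consider first the tests. Step 3 is taken only if $P_{00}\le1/(4(m+1))$, and step 4 only if $P_{00}\ge1/(8(m+1))$. The matrix inverted in (5) has eigenvalues in $[\alpha,17]$. Hence all quantities in (5) and in Proposition 3.1(b),(c) have size $Z^{O(1)}$, and are computed with error $Z^{O(1)}2^{-p}$. The thresholds in step 4 leave margins of order at least $\tau$. Thus the exact values satisfy the hypotheses of Proposition 3.1(c) or §4.2, as appropriate. If step 4 stops, then $\bar\sigma>0$.

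Next consider the size of the certificates. Let $\Gamma_0=Z^{O(1)}$, with $\Gamma_0\ge8$, bound $\|g\|_1$ in steps 3 and 4, and put $\Gamma=21\Gamma_0$. In those steps the old certificates have components at most $9$, so (10) has components at most $1+20\Gamma_0$. In step 2 we have $g_+=0$, $|\beta(g)|\le1$ and $\|g_-\|_\infty\le2$, so (10) has components at most $4$. In every case its zeroth component is at least $1/4$. Proposition 3.2 changes each component by at most $1/8$, so the first two requirements in (∗) persist, provided that proposition applies.

To see that it does, note that $g_+$, $g_-$ and $\beta(g)$ are Lipschitz functions of $g$. When $2^{-p}\le\epsilon$, the error in $\nu$ is therefore at most $Z^{O(1)}\epsilon$, with an exponent independent of $\epsilon$. Choose $\epsilon=Z^{-O(1)}$ to make this at most $\eta$. Then choose $p=O(\log Z)$ large enough for the tests and for evaluating (11) to within $\epsilon$. In the other stored vectors, halving a component halves its error, which leaves room to round it again. This proves the claim.

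Each iteration thus costs $\tilde O(m^\omega)$ bit operations, apart from the work in Theorem 4.3. That work totals $\tilde O(m^\omega Z)$. Since $w_i\ge2^{-K}$, we always have $H\preceq17mn\,4^{b+K}I$. Together with (9) and Proposition 4.1, this limits the number of cuts to $O(n^2(K+b+\log m))$.

It remains to produce exact output. At any iteration we can form $\nu$ from the stored vectors for every $j$, and evaluate (11) with the *exact* matrix $P$. By (∗) and Proposition 3.2, the results are certificates. The subspace $S$ has an integer basis of $n+1$ vectors with $O(K+b')$-bit entries. Fraction-free elimination therefore does this in $O(m^2n)$ operations on numbers of $\tilde O(n(K+b))$ bits. The center $y$ is found exactly within the same bound. If $\tilde\lambda^j_0>2$, the exact certificate has zeroth component greater than one, and (8) gives a Farkas vector. We have established

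**THEOREM 5.1.** *Let (1) have $b$-bit integer data and include bounds on all variables, and let $K\ge1$ be an integer. In $\tilde O((m+n^2)m^\omega(K+b))$ bit operations the algorithm returns one of the following, in exact rational form:*

(i) *a point $y$ with $A^Ty<u$;*

(ii) *a Farkas vector;*

(iii) *an index $j$ and $\mu\ge0$ with $A\mu=0$, $\mu_j\ge1$ and $u^T\mu\le2^{-K}$, proving that $u_j-a_j^Tx\le2^{-K}$ on $X$.*

*At every iteration $X\subseteq E(D,l)$, and each $d_i$ and $u_i-l_i$ is a floating-point number of $O(\log(m(K+b)))$ bits. After $k$ cuts, the volume of $E(D,l)$ is at most $\exp(-k/(128n))$ times that of a ball of radius $2^{b+2}\sqrt m$. At any one iteration, an exact solution of (3) can be obtained in $\tilde O(m^2n^2(K+b))$ further bit operations.* ■

This settles the problem treated in [1], under the assumptions made there.

**COROLLARY 5.2.** *If, in addition, $X$ is empty or of full dimension, a point of $X$ or a Farkas vector can be found in $\tilde O((m+n^2)m^\omega nb)$ bit operations.*

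**PROOF.** The subdeterminants of $A$ are at most $\Theta=n!\,2^{nb}$ in absolute value. Take the least $K$ with $2^K>(n+1)\Theta$. If $X$ has full dimension, each inequality has slack at least $1/\Theta$ at some vertex, so outcome (i) occurs.

If outcome (iii) occurs, $X$ is therefore empty. It then has an integer Farkas vector with at most $n+1$ nonzero components, each at most $\Theta$. This vector shows that $A^Tx\le2^Ku+e$ is also infeasible. Apply the theorem to that system with accuracy parameter $1$. Either remaining outcome gives $\mu\ge0$ with $A\mu=0$ and $u^T\mu<0$. ■

**6. Discussion.** The argument used two properties of the method. Its steps depend on the data only through a few bits of $P$, and its scaling changes by a bounded factor at each step. Path following shares these properties and needs fewer steps. Consider

$$\min\{c^Tx:A^Tx\le u\},\qquad \max\{-u^T\lambda:A\lambda=-c,\ \lambda\ge0\}, \tag{14}$$

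with $b$-bit integer data and $n\le m$. We no longer assume bounds or full dimension.

**THEOREM 6.1.** *In $\tilde O(m^{\omega+3/2}b)$ bit operations one can find exact optimal solutions of both problems in (14), or an exact certificate that one of them is infeasible.*

**PROOF.** The embedding, the Newton step and the final rounding are standard [14], [19]. Our contribution is the way the steps are computed.

*The embedding.* With $x=x^+-x^-$, let $M_0$ be the skew-symmetric matrix of the map

$$(\lambda,x^+,x^-,\xi)\mapsto(\xi u-A^Tx,\ A\lambda+\xi c,\ -A\lambda-\xi c,\ -u^T\lambda-c^Tx).$$

Put $r=e-M_0e$, $N=m+2n+2$ and

$$M=\begin{pmatrix}M_0&r\\-r^T&0\end{pmatrix}.$$

We consider pairs $z,s\ge0$ with $s=Mz+Ne_N$. One such pair is $z=s=e$. Every pair satisfies $z^Ts=Nz_N$, and any two pairs satisfy $(z-z')^T(s-s')=0$. In particular,

$$e^Tz+e^Ts=N+z^Ts. \tag{15}$$

By the Goldman–Tucker theorem there is a pair with $z^Ts=0$ and $z+s>0$. If it has $\xi>0$, then $x/\xi$ and $\lambda/\xi$ are optimal in (14). Otherwise $A\lambda=0$, $A^Tx\le0$ and $u^T\lambda+c^Tx<0$, so $\lambda$ or $x$ certifies infeasibility.

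*The exact step.* Products and quotients of vectors are taken componentwise. We start with $z=s=e$ and $\kappa=1$, and maintain $\|zs/\kappa-e\|\le1/4$. Choose a short floating-point number $\kappa'$ with $1/20\le\sqrt N(1-\kappa'/\kappa)\le1/10$, and solve

$$\dot s=M\dot z,\qquad \dot z/z+\dot s/s=\kappa'e/(zs)-e. \tag{16}$$

Whenever $\dot s=M\dot z$, we have $\dot z^T\dot s=0$, and so

$$\sum_i z_is_i\big[(\dot z_i/z_i)^2+(\dot s_i/s_i)^2\big]=\sum_i z_is_i(\dot z_i/z_i+\dot s_i/s_i)^2. \tag{17}$$

For the solution of (16), the right side is at most $(0.35)^2\kappa/0.75$. Hence each component of $(z,s)$ changes by less than half its value. Moreover, $\|\dot z\dot s\|$ is at most half the value of (17), so

$$\|(z+\dot z)(s+\dot s)/\kappa'-e\|=\|\dot z\dot s\|/\kappa'\le1/10.$$

*The rounded step.* Keep a diagonal matrix $W$ of powers of two, with $W_{00}=1$, such that $\sigma=W^{-1}(1,z,s)$ has components in $[1/2,2]$. We store $\sigma$ only to within $\epsilon=N^{-O(1)}$. Let $S$ be the span of all vectors $W^{-1}(1,z,Mz+Ne_N)$, and define $S_0$, $P$, $Q$ and $\sigma^\circ$ as in §2. Then $P_{00}\ge\|\sigma\|^{-2}\ge1/(8N+1)$.

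In these coordinates, (16) asks for $v\in S_0$ with $Rv=f$. Here $f$ is the right side of its second equation, and each row of $R$ contains two of the numbers $1/\sigma_i$. By (17), $\|Rv\|^2\ge\frac3{20}\|v\|^2$ on $S_0$, which has dimension $N$. Thus

$$v=(QR^TRQ+I-Q)^{-1}QR^Tf,$$

and the inverted matrix has bounded condition number. With $O(\log N)$ bits of $P$ and $\sigma$, we therefore obtain $\sigma+v$ to within any prescribed constant.

Update $W$ so that the computed vector, now called $\nu$, has components in $[0.7,1.42]$. In the new scaling we may assume that $\nu$ is within $1/100$ of the exact Newton point. *Define* the next iterate to be $\sigma^\circ+Q\nu$, using the new $P$. This is the projection of $\nu$ onto an affine space containing the Newton point, so it too is within $1/100$ of that point. Its components therefore lie in $[1/2,2]$, and it satisfies $\|zs/\kappa'-e\|\le1/4$. It can be evaluated to within $\epsilon$ from $O(\log N)$ bits of $P$.

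Each entry of $W$ changes by a factor of at most $8$, which takes three steps in Theorem 4.3. Let $\Theta=2^{O(N(b+\log N))}$ bound the subdeterminants of $[M,I,Ne_N]$. We reach $\kappa\le(2N\Theta)^{-4}$ after $\tilde O(N^{3/2}b)$ iterations and $\tilde O(N^{\omega+3/2}b)$ bit operations.

*Termination.* By (15) and $zs\ge3\kappa e/4$, the entries of $W$ lie between $2^{-\tilde O(Nb)}$ and $O(N)$. The Appendix thus lets us evaluate the last iterate directly from the data, to $\tilde O(Nb)$ bits, at cost $\tilde O(N^{\omega+1}b)$. Round $z$ to this precision and set $s=Mz+Ne_N$. We still have $z,s>0$ and $\kappa/2\le z_is_i\le2\kappa$.

For any complementary pair $(z^*,s^*)$ we have $z^Ts^*+s^Tz^*=z^Ts\le2N\kappa$. By (15), the complementary pairs form a polytope. A coordinate that is positive somewhere on it is at least $1/\Theta$ at a vertex. In our iterate, the partner of that coordinate is therefore at most $2N\Theta\kappa$, and the coordinate itself is at least $1/(4N\Theta)$. This identifies the $N$ coordinates that vanish on the polytope.

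Find a basic solution of the consistent linear system for a change in $z$ that makes these coordinates zero. By Cramer's rule it changes each component of $(z,s)$ by at most $2N^3\Theta^3\kappa<1/(4N\Theta)$. The result is thus strictly complementary. Fraction-free block elimination finds a maximal nonsingular submatrix of an $N\times N$ matrix of $B$-bit integers, and its inverse, in $\tilde O(N^{\omega+1}B)$ bit operations [16, Chapter 2]. This last step is therefore within the stated bound. ■

We close with the limits of these results. The bounds are amortized, since an occasional iteration renews a long approximation. The inequalities must be given explicitly, so separation oracles are not covered. Our guaranteed volume reduction per cut has the same order as that of [1], but a weaker constant. Finally, the number of arithmetic operations still grows with $b$, so the algorithms are not strongly polynomial. Their dependence on $b$ in bit operations is nevertheless optimal up to logarithmic factors, because the answer can itself have $b$ bits.

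**Appendix.** We have used the following fact. *Let $G$ be symmetric of order $N$, with $O(p)$-bit dyadic entries and eigenvalues in $[2^{-p},2^p]$, where $p\ge\log_2(2N)$. Then $G^{-1}$ can be computed to within $2^{-p}$ in $\tilde O(N^\omega p)$ bit operations.* This is the logarithmic stability of recursive inversion, due to Demmel, Dumitriu and Holtz [4]. We recall the argument.

Partition $G$ into halves and write

$$G=\begin{pmatrix}G_1&F\\F^T&G_2\end{pmatrix},\qquad J=G_1^{-1}F,\qquad G_3=G_2-F^TJ.$$

Then

$$G^{-1}=\begin{pmatrix}G_1^{-1}+JG_3^{-1}J^T&-JG_3^{-1}\\-G_3^{-1}J^T&G_3^{-1}\end{pmatrix}.$$

The eigenvalues of $G_1$ and $G_3$ lie between the extreme eigenvalues of $G$. Suppose that each of the two recursive inversions, and each rounding, has error at most $\epsilon$. The computed $G_3$, which we symmetrize, then has error $2^{O(p)}\epsilon$. For small $\epsilon$ this widens the eigenvalue interval by at most a factor of two at each end, and the computed $G^{-1}$ also has error $2^{O(p)}\epsilon$.

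There are $\lceil\log_2N\rceil$ levels of recursion. All eigenvalues encountered therefore lie in $[2^{-2p},2^{2p}]$, and a working precision of $O(p\log(2N))$ bits suffices. Each call makes two half-size calls and a bounded number of matrix multiplications, which gives the stated cost.
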